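# Spectral Contrastive Learning in Every Dimension: Exact Transfer Conditions and Sharp Logarithmic Thresholds for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral contrastive pre-training followed by a ridge probe is known to transfer across domains when the positive-pair graph is a stochastic block model with $r$ classes and $p$ domains. The guarantee of Zhou et al. covers one feature dimension, $d=p+r-1$, and restricts both the zero-mean regularization and the ridge penalty. We remove these three restrictions and sharpen the bound. For generic connectivities, we also find the limiting distribution of the target error in every dimension and a necessary and sufficient condition for it to vanish. The error is not monotone in $d$, and zero-mean regularization acts on its limit only by shifting $d$ by one. With many classes, exponentially fewer dimensions suffice. The limiting error falls from one to zero when the features contain $2\log r$ class directions, and the last misclassified class disappears at $4\log_2 r$. Both constants are sharp and independent of the connectivities.

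## 1 Introduction

In unsupervised domain adaptation (UDA), labels are available on a source domain and accuracy is measured on other domains. One approach is to pre-train features on all the data with a contrastive loss and then fit a linear probe on the source. For the spectral contrastive loss (SpeCL), the features are leading eigenvectors of the positive-pair graph [6].

Shen et al. [11] proved that this approach transfers in a stochastic block model. Zhou et al. [15, Theorem 3.1] treated $p$ domains and a zero-mean regularizer of strength $\tau$, and bounded the target error by $O(1/n)$, where $n$ is the block size. They fix $d=p+r-1$. In their footnote 2, they call smaller dimensions intractable and propose to handle larger ones by padding with zeros. HaoChen et al. [7] allow general graphs and large $d$, but use a different probe and assume small expansion between clusters.

For most other values of $d$ there is no eigengap, because the cutoff falls inside a repeated population eigenvalue. The noise then decides which directions are learned. We identify the law of this random choice and compute its effect on the probe. Our contributions are as follows:

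- We prove a finite-sample bound for every $d$, every $\tau\ge0$ and every ridge penalty $\eta>0$. In the setting of [15], it lowers the dependence on $\eta$ from $\eta^{-4}$ to $\eta^{-1}$ and replaces the top eigenvalue by the $d$-th (Theorem 3.1).
- We determine the limiting law of the target error and characterize exactly when it vanishes (Theorem 3.2). Extra dimensions can destroy transfer, and so can zero-mean regularization (Proposition 3.3).
- We show that $2\log r$ class directions are necessary and sufficient for vanishing error as $r\to\infty$, and $4\log_2 r$ for zero error (Theorem 3.4). The guarantees of [11, 15] use all $r-1$ class directions.

Appendix A discusses further related work, and Appendix B contains the proofs.

## 2 Preliminary

**Stochastic Block Model.** There are $p\ge2$ domains, $r\ge2$ classes and $n$ examples in each domain–class block, so $N=prn$. Domain 1 is the source $\mathcal S$, and the others form the target $\mathcal T$. The symmetric adjacency matrix $A$ has independent Bernoulli entries on and above the diagonal. The edge probability is $\rho$ within a block, $\alpha$ if only the domains differ, $\beta$ if only the classes differ, and $\gamma$ if both differ. As in [15], we assume
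$$\rho>\max\{\alpha,\beta\},\qquad \min\{\alpha,\beta\}>\gamma .$$

**Pre-training and Linear Probing.** Let $\bar a=1^\top A1/N^2$. The feature map $f$ takes values in $\mathbb R^d$ and is any global minimizer of
$$-\frac{2}{\bar aN^2}\sum_{x,x'}A_{xx'}f(x)^\top f(x')+\frac1{N^2}\sum_{x,x'}\big(f(x)^\top f(x')+\tau\big)^2. \tag{2.1}$$
Let $P=I_r-11^\top/r$. The probe $\hat b$ minimizes $\sum_{x\in\mathcal S}(|b^\top f(x)-Pe_{y_x}|^2+\eta\|b\|_F^2)$. The matrix $\mathrm{pred}\in\mathbb R^{N\times r}$ has rows $\hat b^\top f(x)$, and each example receives the class with the largest score. We write $\mathrm{err}$ for the misclassified fraction of $\mathcal T$.

**Population Spectrum.** Let $J=I_{pr}\otimes 1_n/\sqrt n$ and $B=(A-\tau\bar a11^\top)/n$. Then $\mathbb EB=JMJ^\top$ for a matrix $M$ on $\mathbb R^p\otimes\mathbb R^r$. Put $V=1^\perp\subset\mathbb R^r$, $V_p=1^\perp\subset\mathbb R^p$, and
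$$\lambda_*=\rho+(r-1)\beta+(p-1)\alpha+(p-1)(r-1)\gamma .$$
The eigenspaces of $M$ are as follows [11, 15].

| Type | Space | Projection | Eigenvalue |
|---|---|---|---|
| mean | $\mathrm{span}(1\otimes1)$ | $\Pi_0$ | $\lambda_0=(1-\tau)\lambda_*$ |
| domain | $V_p\otimes1$ | $\Pi_D$ | $\lambda_D=\rho-\alpha+(r-1)(\beta-\gamma)$ |
| class | $1\otimes V$ | $\Pi_C$ | $\lambda_C=\rho-\beta+(p-1)(\alpha-\gamma)$ |
| interaction | $V_p\otimes V$ | $\Pi_I$ | $\lambda_I=\rho-\alpha-\beta+\gamma$ |

Both $\lambda_C$ and $\lambda_D$ exceed $\max\{\lambda_I,0\}$. Let $m_1\ge m_2\ge\cdots$ list the positive eigenvalues of $M$ with multiplicity, followed by zeros.

**Limitations.** Theorem 3.1 of [15] assumes $d=p+r-1$, $\lambda_0>\min\{\lambda_C,\lambda_D\}$, $\eta<(\alpha-\gamma)/(4r\rho)$ and $n\ge\Omega(rp/\min\{\alpha-\gamma,\beta-\gamma\}^2)$. For fixed $\zeta>0$, it states that with probability $1-n^{-\zeta}$,
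$$\mathrm{err}\le O\left(\frac{m_1^2}{\eta^4(m_d-m_{d+1})^2\,n}\right)\mathrm{poly}(r,p). \tag{2.2}$$
A bound of this form is empty when $m_d=m_{d+1}$. Padding with zeros does not extend it to larger $d$, because the padded features generally do not minimize (2.1).

## 3 Spectral Contrastive Learning in Every Dimension

### 3.1 An Error Bound for All Dimensions

Let $\mathcal K_d$ be the set of best positive semidefinite approximations of $M$, in Frobenius norm, of rank at most $d$. Write $\tilde K_{jj'}$ for the $r\times r$ blocks of $\tilde K\in\mathcal K_d$. With $\tilde\xi=\eta\lambda_*/p$, define the ideal scores in domain $j$ by
$$\Psi_j=\tilde K_{j1}(\tilde K_{11}+\tilde\xi I)^{-1}P.$$
The matrix $\mathrm{pred}(\tilde K)$ assigns row $c$ of $\Psi_j$ to every example in block $(j,c)$. Put
$$\mu_d=\min_{\tilde K\in\mathcal K_d}\ \min_{j\ge2,\ c\ne c'}\big(\Psi_j[c,c]-\Psi_j[c,c']\big),\qquad \nu_d=\max_{\tilde K\in\mathcal K_d}\|(\tilde K_{11}+\tilde\xi I)^{-1}P\|\le\frac1{\tilde\xi}.$$
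We use a gap $\Delta_d$ that is always positive, and a condition number $\chi_d\ge1$:

- If $m_{d+1}=0$, let $\Delta_d=\lambda_*$ and $\chi_d=1$.
- If $m_d>m_{d+1}>0$, let $\Delta_d=m_d-m_{d+1}$ and $\chi_d=m_d/\Delta_d$.
- If $m_d=m_{d+1}>0$, let $\Delta_d=\min\{|m_i-m_d|:m_i\ne m_d\}$ and $\chi_d=m_d/\Delta_d$.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds with probability at least $1-e^{-N}$. For all $d\ge1$, $\tau\ge0$ and $\eta>0$ with $n\ge C(1+\tau)^2pr/\Delta_d^2$, and every minimizer of (2.1), some $\tilde K\in\mathcal K_d$ satisfies*
$$\|\mathrm{pred}-\mathrm{pred}(\tilde K)\|_F\le C(1+\tau)\,p\,r^{3/2}\chi_d\nu_d\big(1+\sqrt{p/\eta}\big). \tag{3.1}$$
*If $\mu_d>0$, then also*
$$\mathrm{err}\le\frac{C(1+\tau)^2pr^2\chi_d^2\nu_d^2(1+p/\eta)}{\mu_d^2\,n}. \tag{3.2}$$

*Furthermore, fix $t>0$ and all parameters except $n$ and $d$. There is $c>0$ such that, with probability $1-O(e^{-cn})$, all entries of $\mathrm{pred}-\mathrm{pred}(\tilde K)$ have absolute value at most $t$. This holds simultaneously for all $d$ if $\lambda_I\ne0$, and for all $d$ with $m_d>0$ if $\lambda_I=0$. Taking $t$ small gives $\mathrm{err}=0$ for all such $d$ with $\mu_d>0$.*

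To evaluate the margins, set
$$s_0=\lambda_C+\eta\lambda_*,\qquad s_1=s_0+(p-1)\lambda_I,\qquad t_0=\frac{\lambda_C}{s_0},\qquad t_1=\frac{\lambda_C-\lambda_I}{s_1}.$$
All four numbers are positive.

**Remark.** In the setting of (2.2), we have $\Psi_j=t_0P$, $\mu_d=t_0$ and $\nu_d=p/s_0$. Hence
$$\mathrm{err}\le \frac{Cp^3r^2\chi_d^2(1+p/\eta)}{\lambda_C^2\,n},\qquad \chi_d=\frac{m_d}{m_d-m_{d+1}}.$$
The requirement on $n$ is no stronger than in [15]. This bound does not depend on $\tau$, so the gain of $(1-\tau)^2$ in [15, Proposition 3.2], which comes from lowering $m_1$, is already available at $\tau=0$. For every $d\ge pr$, we have $\chi_d=1$ and $\mu_d\in\{t_0,t_1\}$. Transfer then succeeds however many noise eigenvectors are learned.

### 3.2 The Limiting Target Error

From now on, the connectivities lie in $(0,1)$. Call the parameters *generic* if the positive numbers among $\lambda_0,\lambda_D,\lambda_C,\lambda_I$ are distinct. The numbers of class and interaction directions in $\tilde K$ are then
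$$k_C=\min\Big\{r-1,\ \big(d-\mathbf 1_{\lambda_0>\lambda_C}-(p-1)\mathbf 1_{\lambda_D>\lambda_C}\big)_+\Big\},$$
$$k_I=\mathbf 1_{\lambda_I>0}\min\Big\{(p-1)(r-1),\ \big(d-(p+r-2)-\mathbf 1_{\lambda_0>\lambda_I}\big)_+\Big\}.$$

Let $G$ be a symmetric $pr\times pr$ matrix with independent centered Gaussian entries on and above the diagonal. The diagonal variances are $2\rho(1-\rho)$. An off-diagonal entry has variance $q(1-q)$, where $q$ is the edge probability between its two blocks. Let $(11^\top/p)\otimes R$ be the projection onto the top $k_C$ eigenvectors of $G$ compressed to $1\otimes V$. Let $Q$ be the projection onto the top $k_I$ eigenvectors of $G$ compressed to $V_p\otimes V$. Finally, put
$$\mu_*=\frac12\left[t_0+t_1-\sqrt{\frac{2(r-1)}r\left((t_0-t_1)^2+\frac{p(p-2)\lambda_I^2}{s_0s_1}\right)}\ \right]. \tag{3.3}$$

**Theorem 3.2.** *Fix generic parameters and $d\ge1$. As $n\to\infty$, $\mathrm{err}$ converges in distribution to a random variable $\mathcal E$. If $k_C=0$, then $\mathcal E=1-1/r$. Otherwise, $\mathcal E$ is the fraction of pairs $(j,c)$ with $j\ge2$ for which $\Psi_j[c,c]<\max_{c'}\Psi_j[c,c']$, where*
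$$\Psi_j=(\lambda_CR+p\lambda_IQ_{j1})(\lambda_CR+p\lambda_IQ_{11}+\eta\lambda_*I)^{-1}P. \tag{3.4}$$
*Moreover, $\mathrm{err}\to0$ in probability if and only if*
$$k_C=r-1\quad\text{and}\quad\Big[\,k_I\in\{0,(p-1)(r-1)\}\ \text{ or }\ \mu_*\ge0\,\Big]. \tag{3.5}$$
*If $m_d>0$ or $\lambda_I\neq0$, then also $\mathbb P(\mathrm{err}=0)\to\mathbb P(\mathcal E=0)$.*

This settles the role of zero-mean regularization in the limit. Write $\mathcal E(d,\tau)$ for the limiting error.

**Proposition 3.3.** *(a) For generic parameters, $\mathcal E(d,\tau)$ has the law of either $\mathcal E(d,0)$ or $\mathcal E(d+1,0)$. The first holds if $\lambda_0>\lambda_C$, and the second holds if $\tau\ge1$.*

*(b) Let $p=2$ and $r\ge3$, fix $\rho,\beta,\gamma,\eta$, and let $\alpha\downarrow\gamma$. Then $\mathcal E(d,0)=0$ for $d=r+1$ and for all $d\ge2r$. However, each of $\mathcal E(2r-1,0)$ and $\mathcal E(2r-2,1)$ equals $1-2/r$ with probability tending to one.*

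**Remark.** A dimension above $p+r-1$ can therefore leave only two target classes correctly labeled. For $p=2$, $r=3$ and $d=p+r-1=4$, moving from $\tau=0$ to $\tau=1$ raises the error from $0$ to $1/3$ with probability close to one. Some restriction on $\tau$ in (2.2) is thus necessary.

### 3.3 The Critical Dimension for Many Classes

By (3.5), losing a class direction causes errors with positive probability when $r$ is fixed. For large $r$, almost all of these directions can be dropped. When $k_C=k\ge1$ and $k_I=0$, Equation (3.4) gives $\Psi_j=t_0R$, so the limiting error is
$$\mathcal E_{r,k}=\frac1r\,\#\Big\{c:\ R_{cc}<\max_{c'}R_{cc'}\Big\}.$$

**Theorem 3.4.** *Fix $\rho,\alpha,\beta,\gamma$ and $\epsilon\in(0,1)$. Let $r\to\infty$, with arbitrary $p=p(r)\ge2$ and $1\le k=k(r)\le r-1$.*

*(a) If $k\ge(2+\epsilon)\log r$, then $\mathcal E_{r,k}\to0$ in probability. If $k\le(2-\epsilon)\log r$, then $\mathcal E_{r,k}\to1$ in probability.*

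*(b) If $k\ge(4+\epsilon)\log_2r$, then $\mathbb P(\mathcal E_{r,k}=0)\to1$. If $k\le(4-\epsilon)\log_2r$, then $\mathbb P(\mathcal E_{r,k}=0)\to0$.*

**Remark.** Here $\log$ is the natural logarithm. For fixed $p,\tau$ and large $r$, we have $k=d-p$ if $\tau<1$ and $k=d-p+1$ if $\tau\ge1$. The smallest dimension giving vanishing limiting error is therefore $(2+o(1))\log r$, in place of $p+r-1$.

## 4 Conclusion

We extended the UDA guarantee for zero-mean regularized SpeCL to all dimensions and regularization strengths, characterized when transfer succeeds, and located two sharp logarithmic thresholds. The results concern the balanced block model and the ridge probe. In Theorem 3.4, $n$ tends to infinity before $r$ does, and we do not determine how large $n$ must be as a function of $r$.

## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

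[2] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[3] M. Capitaine, C. Donati-Martin, and D. Féral. The largest eigenvalues of finite rank deformation of large Wigner matrices: Convergence and nonuniversality of the fluctuations. *Annals of Probability*, 2009.

[4] C. Davis. Separation of two linear subspaces. *Acta Scientiarum Mathematicarum (Szeged)*, 1958.

[5] D. Fishkind, D. Sussman, M. Tang, J. Vogelstein, and C. Priebe. Consistent adjacency-spectral partitioning for the stochastic block model when the model parameters are unknown. *SIAM Journal on Matrix Analysis and Applications*, 2013.

[6] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[7] J. Z. HaoChen, C. Wei, A. Kumar, and T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683, 2022.

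[8] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[9] A. Knowles and J. Yin. The outliers of a deformed Wigner matrix. *Annals of Probability*, 2014.

[10] V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, and A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

[11] K. Shen, R. Jones, A. Kumar, S. M. Xie, J. Z. HaoChen, T. Ma, and P. Liang. Connect, not collapse: Explaining contrastive learning for unsupervised domain adaptation. *ICML*, 2022.

[12] R. Taing and K. Levin. On the effect of misspecifying the embedding dimension in low-rank network models. *ICML*, 2026.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289, 2023.

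[15] X. Zhou, X. Liu, F. Zhang, G. Wu, D. Zhai, J. Jiang, and X. Ji. Zero-mean regularized spectral contrastive learning: Implicitly mitigating wrong connections in positive-pair graphs. *ICLR*, 2024.

# Appendix

## A More Clarification

### A.1 Comparison to Related Results

- **Dimensions with an eigengap.** Exact recovery and exponential error rates are known for spectral clustering when the cutoff lies in an eigengap [1, 14]. The last part of Theorem 3.1 is in the spirit of that entrywise analysis. Its point is uniformity in $d$.
- **Misspecified dimensions.** Fishkind et al. [5] and Taing and Levin [12] study clustering and latent position estimation with a misspecified dimension. Njaradi et al. [10] study representation size in principal component regression. These results do not address a probe evaluated on blocks it was not trained on.
- **Repeated eigenvalues.** The splitting of a repeated outlier according to a small random matrix is known for deformed Wigner matrices [3, 9]. Lemma B.2 proves the version needed here.
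- **Logarithmic dimension.** Random projections suggest the order $\log r$ [8], and a threshold of the form $2\log r$ occurs for top-1 retrieval in associative memory [2]. Our projection is selected by the loss and is in general not uniformly distributed. Lemmas B.4 and B.5 deal with this difference.

### A.2 Standard Tools

Besides the Weyl, Hoeffding and Chernoff inequalities, we use the following facts [13].

1. A symmetric $m\times m$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm at most $C\sqrt m$ with probability at least $1-e^{-m}$.
2. A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$ under a standard Gaussian law. On the unit sphere of $\mathbb R^m$, the bound is $2e^{-cmt^2}$.
3. For a standard Gaussian vector $\zeta$, we have $|\zeta^\top X\zeta-\operatorname{tr}X|\le C(t\|X\|_F+t^2\|X\|)$ with probability at least $1-2e^{-t^2}$.
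4. The empirical second moment of $r$ standard Gaussian vectors in $\mathbb R^k$ is within $C(\sqrt k+t)/\sqrt r$ of $I$ in operator norm with probability at least $1-2e^{-t^2}$, provided $\sqrt k+t\le\sqrt r$.

## B Proof of Theorems, Lemmas and Propositions

### B.1 Proof of Theorem 3.1

*Proof.* Let $\Xi=A-\mathbb EA$, $E=B-JMJ^\top$ and $\Pi=JJ^\top$. We work on the event $\|\Xi\|\le C_0\sqrt N$ from Fact 1. Since $|\bar a-\mathbb E\bar a|\le\|\Xi\|/N$,
$$\|E\|\le\varepsilon_n:=C_0(1+\tau)\sqrt{pr/n}\le\Delta_d/3\le\lambda_*/3 .$$

Let $F$ have rows $f(x)^\top$. Completing the square in (2.1), as in [6, 15], gives $FF^\top=nK/\bar a$, where $K$ is a best positive semidefinite approximation of $B$ of rank at most $d$. Thus $K=B\hat\Pi=\hat\Pi B$, where $\hat\Pi$ projects onto those of $d$ leading eigenvectors that have positive eigenvalues. The ridge formula gives
$$\mathrm{pred}=\Gamma Y_{\mathcal S},\qquad \Gamma=K_{\cdot\mathcal S}(K_{\mathcal{SS}}+\xi I)^{-1},\qquad \xi=\eta r\bar a,$$
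where $Y_{\mathcal S}$ is the centered source label matrix.

We have $|\xi-\tilde\xi|\le\eta\varepsilon_n/p$ and $\|K\|\le4\lambda_*/3$, so $\|K\|/\xi\le2p/\eta$. Factoring $K$ and using $s/(s^2+\xi)\le1/(2\sqrt\xi)$ gives $\|\Gamma\|\le\sqrt{p/\eta}$. The bound $\|\Gamma\|\le\|K\|/\xi$ gives $\|\Gamma\|\,|\xi-\tilde\xi|\le2\varepsilon_n$.

**Frobenius bound.** Take $\tilde K$ from Lemma B.1 and put
$$W=\sqrt n\,J\big(e_1\otimes(\tilde K_{11}+\tilde\xi I)^{-1}P\big),\qquad Z=(K-J\tilde KJ^\top)W.$$
The matrix $W$ is supported on $\mathcal S$. It satisfies $KW=\mathrm{pred}(\tilde K)+Z$ and
$$(K_{\mathcal{SS}}+\xi I)W_{\mathcal S}=Y_{\mathcal S}+Z_{\mathcal S}+(\xi-\tilde\xi)W_{\mathcal S}.$$
Consequently,
$$\mathrm{pred}-\mathrm{pred}(\tilde K)=Z-\Gamma\big(Z_{\mathcal S}+(\xi-\tilde\xi)W_{\mathcal S}\big). \tag{B.1}$$
Now $\|W\|_F\le\sqrt{nr}\,\nu_d$, and Lemma B.1 gives $\|Z\|_F\le8\sqrt{pr}\,\chi_d\varepsilon_n\|W\|_F$. This proves (3.1). Each misclassified target example contributes at least $\mu_d^2/2$ to the squared norm in (3.1), which proves (3.2).

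**Entrywise bound.** Only finitely many sets $\mathcal K_d$ occur, so the constants below are uniform in $d$. We have $\|Z\|_F=O(1)$. Row $x$ of $\Gamma$ has norm at most $|Be_x|/\xi=O(n^{-1/2})$. Thus the last term of (B.1) has entries $O(n^{-1/2})$. So does $\Pi Z$, which is constant on blocks.

Since $(I-\Pi)B=(I-\Pi)E$, what remains is
$$(I-\Pi)Z=(I-\Pi)E(I-\Pi)\hat\Pi W+(I-\Pi)(\sqrt n\,EJ)\big(J^\top\hat\Pi W/\sqrt n\big). \tag{B.2}$$
We claim that $\|(I-\Pi)\hat\Pi W\|_F=O(1)$.

- If $m_d>0$, then $(I-\Pi)\hat\Pi=(I-\Pi)EK^\dagger$ has norm $O(\varepsilon_n)$, where $K^\dagger$ is the pseudoinverse.
- If $m_d=0$ and $\lambda_I\ne0$, then $\tilde K$ is the positive part $M_+$. The columns of $J^\top W$ lie in $\mathbb R^p\otimes V$, on which $M$ is invertible. Hence $W=(B-E)W'$ with $\|W'\|_F=O(\sqrt n)$, and $(I-\Pi)\hat\Pi W=(I-\Pi)(E\hat\Pi-\hat\Pi E)W'$.

The claim follows in both cases, so the first term of (B.2) is $O(n^{-1/2})$.

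In the second term, the last factor is bounded, and $I-\Pi$ at most doubles the largest entry. Each entry of $\sqrt nEJ$ is an average of $n$ independent centered Bernoulli variables plus $O(n^{-1/2})$. By Hoeffding's inequality, all these entries are below any fixed positive constant in absolute value with probability $1-O(e^{-cn})$. This event does not depend on $d$. □

**Lemma B.1.** *If $\|E\|\le\varepsilon_n\le\Delta_d/3$, then some $\tilde K\in\mathcal K_d$ satisfies $\|KJ-J\tilde K\|\le8\sqrt{pr}\,\chi_d\varepsilon_n$.*

*Proof.* For a Lipschitz function $\phi$, comparing entries in eigenbases of $B$ and $M$ gives the standard inequality
$$\|\phi(B)J-J\phi(M)\|_F\le\mathrm{Lip}(\phi)\|BJ-JM\|_F\le\mathrm{Lip}(\phi)\sqrt{pr}\,\varepsilon_n. \tag{B.3}$$

If $m_{d+1}=0$, take $\phi(t)=t_+$ and $\tilde K=M_+$. Weyl's inequality gives $\|K-\phi(B)\|\le\varepsilon_n$, and the bound follows.

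If $m_d>m_{d+1}>0$, let $\phi$ vanish below $m_{d+1}+\Delta_d/3$, equal the identity above $m_{d+1}+2\Delta_d/3$, and be linear in between. Then $K=\phi(B)$, $\tilde K=\phi(M)$ and $\mathrm{Lip}(\phi)\le3\chi_d$.

If $m_d=m_{d+1}=\lambda>0$, the same definition gives $\mathrm{Lip}(\phi)\le5\chi_d$. Now $K=\phi(B)+U\Lambda U^\top$, where $U$ has orthonormal columns, $BU=U\Lambda$ and $\|\Lambda-\lambda I\|\le\varepsilon_n$. Let $\Pi_\lambda$ be the eigenprojection of $M$ for $\lambda$. From $(JMJ^\top-\lambda I)U=U(\Lambda-\lambda I)-EU$ we get
$$\|(I-J\Pi_\lambda J^\top)U\|\le2\varepsilon_n/\Delta_d<1.$$
Let $Q_n$ project onto the range of $\Pi_\lambda J^\top U$. It has the same rank as $U$, so
$$\|UU^\top-JQ_nJ^\top\|=\|(I-JQ_nJ^\top)U\|\le2\varepsilon_n/\Delta_d.$$
Take $\tilde K=\phi(M)+\lambda Q_n\in\mathcal K_d$. The total error is at most $(5\sqrt{pr}\,\chi_d+1+2\chi_d)\varepsilon_n$. □

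### B.2 Proof of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2.* The matrix $G$ has a positive density, and so does its compression to any fixed subspace. Each compression therefore has simple spectrum almost surely. Its law has the same null sets as a rotation-invariant Gaussian law. Hence the laws of $R$ and $Q$ have the same null sets as the uniform laws on projections of their ranks.

**The case $k_C\ge1$.** By Lemma B.2, the class and interaction parts of the matrix $\tilde K$ built in Lemma B.1 converge in law to $\lambda_C(11^\top/p)\otimes R$ and $\lambda_IQ$. The blocks of its mean and domain parts annihilate $V$ and do not affect $\Psi_j$. So the ideal scores converge in law to (3.4).

There are three possibilities for the margins $\Psi_j[c,c]-\Psi_j[c,c']$.

- If $k_C=r-1$ and $k_I\in\{0,(p-1)(r-1)\}$, they equal $t_0$ or $t_1$, and are positive.
- If $0<k_C<r-1$, then $r\ge3$ and $\Psi_j=t_0R$. By Lemma B.3(a), each margin is a nonconstant function of $R$ with negative minimum.
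- If $0<k_I<(p-1)(r-1)$, then $R=P$. By Lemma B.3(b), each margin is a nonconstant function of $Q$ with minimum $\mu_*$.

In the last two cases, the margins are nonconstant real-analytic functions on a connected Grassmannian. They are therefore nonzero almost surely.

By (3.1), for each $t>0$ only $O(t^{-2})$ rows of $\mathrm{pred}$ differ from their ideal values by more than $t$. Since the limiting margins are nonzero, $\mathrm{err}$ converges in law to $\mathcal E$. The entrywise part of Theorem 3.1 likewise gives $\mathbb P(\mathrm{err}=0)\to\mathbb P(\mathcal E=0)$.

If the minimum margin is negative, then $\mathcal E>0$ on a nonempty open set of projections, which has positive probability. If it is nonnegative, all margins are positive almost surely. This proves (3.5) when $k_C\ge1$.

**The case $k_C=0$.** The ideal scores vanish, so we examine the next order. With probability tending to one, $K=U\Lambda U^\top$ with $U=[u_1,\dots,u_d]$ and $\Lambda$ positive definite. Then
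$$n\,\mathrm{pred}=(\sqrt nU)\,(U_{\mathcal S}^\top U_{\mathcal S}+\xi\Lambda^{-1})^{-1}\,(\sqrt nU_{\mathcal S}^\top Y_{\mathcal S}). \tag{B.4}$$
By Lemma B.2, the vectors $J^\top u_a$ converge to orthonormal vectors $v_a\in\mathbb R^p\otimes1$. These are determined, up to sign, by the compression $G^\circ$ of $G$ to that space. The middle factor of (B.4) converges to a positive definite matrix $\Omega$ determined by the $v_a$.

Row $a$ of the last factor equals $n(J^\top u_a)^\top(e_1\otimes P)$. By Lemma B.2, it converges to
$$S_a=v_a^\top G\left(\frac{\Pi_C}{m_a-\lambda_C}+\frac{\Pi_I}{m_a-\lambda_I}\right)(e_1\otimes P).$$
Given $G^\circ$, the vectors $(\Pi_C+\Pi_I)Gv_a$ have a joint density. The linear map from them to $(S_1,\dots,S_d)\in V^d$ is onto. So the matrix $S$ with these rows has a conditional density on $V^d$.

Let $\varphi_j=(v_a(j,c))_{a\le d}$, which does not depend on $c$. It is nonzero almost surely, since $v_1$ is either constant or spans a line in the domain space whose law is equivalent to the uniform law. Because $\|\sqrt n(I-\Pi)U\|_F=O(1)$, all but $o(n)$ rows of (B.4) in domain $j$ approach the same vector $\varphi_j^\top\Omega S$. This vector has a density on $V$, so its largest coordinate is unique almost surely. Almost all examples in a domain thus receive the same label, and $\mathrm{err}\to1-1/r$. □

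*Proof of Proposition 3.3.* (a) The law in Theorem 3.2 depends on $(d,\tau)$ only through $(k_C,k_I)$. If $\lambda_0>\lambda_C$, this pair equals its value at $(d,0)$. If $0<\lambda_I<\lambda_0<\lambda_C$, it equals its value at $(d,0)$ for $d\ge p+r-1$, and at $(d+1,0)$ otherwise. In all remaining cases, it equals its value at $(d+1,0)$.

(b) The parameters are generic for $\alpha$ close to $\gamma$, and $\lambda_I>0$. The claims of zero error follow from (3.5). In the other two cases $k_I=r-2$, so (3.4) becomes
$$\Psi_2=t_1P+(t_0-t_1)zz^\top$$
for a random unit vector $z\in V$. As $\alpha\downarrow\gamma$, we have $t_1\to0$, while $t_0$ has a positive limit. The law of $G$ also has a nondegenerate limit, under which $z$ has distinct nonzero coordinates. Row $c$ of $zz^\top$ is maximized at $\arg\max z$ if $z_c>0$, and at $\arg\min z$ if $z_c<0$. Exactly two classes are therefore correct. □

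**Lemma B.2.** *For generic parameters, the following convergence in law holds jointly over the positive eigenvalues $\lambda$ of $M$, with suitable choices of sign. Let $u_1,u_2,\dots$ be orthonormal eigenvectors for the eigenvalues of $B$ within $\varepsilon_n$ of $\lambda$, in decreasing order. Then $J^\top u_a$ converges to the $a$-th eigenvector $v_a$ of $G$ compressed to the $\lambda$-eigenspace. For $\bullet\in\{C,I\}$ with $\lambda_\bullet\ne\lambda$,*
$$n\,\Pi_\bullet J^\top u_a\to\frac{\Pi_\bullet Gv_a}{\lambda-\lambda_\bullet}.$$

*Proof.* By the central limit theorem, $G_n=J^\top\Xi J$ converges in law to $G$. Also $nJ^\top EJ=G_n-\tau\Pi_0G_n\Pi_0$.

All rows of $\Xi$ have the same total variance, so $\mathbb E\Xi^2=n\sigma^2I$ for a constant $\sigma^2$. An entry of $J^\top\Xi^2J/n$ has the form $n^{-1}\sum_x(\Xi a)_x(\Xi b)_x$, where $a,b$ are columns of $J$. The summands have bounded second moments. Two distinct summands share only the variable $\Xi_{xx'}$, and deleting it changes each by $O(n^{-1/2})$ in $L^2$. The variance of the entry is thus $O(n^{-1/2})$. Consequently,
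$$nJ^\top E(I-\Pi)EJ=(J^\top\Xi^2J-G_n^2)/n\to\sigma^2I$$
in probability. By Skorokhod representation, we may assume that these limits hold almost surely and that eventually $\|E\|\le\varepsilon_n$.

Let $Bu=\hat\lambda u$ with $|u|=1$ and $|\hat\lambda-\lambda|\le\varepsilon_n$. Write $u=Jv+u_\perp$ with $\Pi u_\perp=0$. Then $\hat\lambda u_\perp=(I-\Pi)Eu$, so
$$u_\perp=(I-\Pi)EJv/\hat\lambda+O(\varepsilon_n^2).$$
Substituting into $\hat\lambda v=Mv+J^\top EJv+J^\top Eu_\perp$ gives
$$n(\lambda I-M)v+\theta v=(G_n-\tau\Pi_0G_n\Pi_0)v+o(1),\qquad\theta=n(\hat\lambda-\lambda)-\sigma^2/\hat\lambda. \tag{B.5}$$
Since $\theta=O(\sqrt n)$, the component of $v$ outside the $\lambda$-eigenspace is $O(1/n)$. This proves the first claim for the simple eigenvalue $\lambda_0$.

For $\lambda\ne\lambda_0$, Equation (B.5) gives $\Pi_\lambda G\Pi_\lambda v=\theta v+o(1)$. The vectors $J^\top u_a$ are asymptotically orthonormal, and $\theta$ increases with $\hat\lambda$. Every subsequential limit is therefore an ordered eigenbasis of the compression, which is unique up to signs. Applying $\Pi_\bullet$ to (B.5) proves the second claim. □

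**Lemma B.3.** *Let $c\ne c'$, $u=Pe_c$ and $v=e_c-e_{c'}$.*

*(a) Over projections $R$ in $V$ of any fixed rank strictly between $0$ and $r-1$, the extreme values of $u^\top Rv$ are $\frac12\big(1\pm\sqrt{2(r-1)/r}\big)$.*

*(b) Let $R=P$, $\lambda_I>0$ and $j\ge2$. Over projections $Q$ in $V_p\otimes V$ of any fixed rank strictly between $0$ and $(p-1)(r-1)$, the extreme values of $u^\top\Psi_jv$ are $\mu_*$ and $t_0+t_1-\mu_*>\mu_*$.*

*Proof.* Note that $u^\top v=1$ and $|u|^2|v|^2=2(r-1)/r$. Given vectors $x$ and $q$, a projection of prescribed nontrivial rank maps $x$ to $q$ for some choice of range if and only if $q\perp x-q$. Hence $Rv$ ranges over the sphere with diameter $[0,v]$, which proves (a).

For (b), put $b=p\lambda_I$, $w_j=e_j-1_p/p$, and $L_jz=w_j\otimes z$ for $z\in V$. Then $Q_{j1}=L_j^\top QL_1$. Let $z=(s_0I+bQ_{11})^{-1}v$ and $q=QL_1z$. We have $s_0z=v-bL_1^\top q$, so
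$$u^\top\Psi_jv=t_0+b\langle\ell,q\rangle,\qquad \ell=(w_j-t_0w_1)\otimes u.$$
With $\Sigma=s_0I+bL_1L_1^\top$, the condition $q\perp L_1z-q$ reads $q^\top\Sigma q=q^\top L_1v$. Since $\Sigma L_1=s_1L_1$, this is the ellipsoid
$$(q-q_0)^\top\Sigma(q-q_0)=\frac{(p-1)|v|^2}{4ps_1},\qquad q_0=\frac{L_1v}{2s_1}. \tag{B.6}$$
Conversely, every $q$ on (B.6) occurs: define $z=(v-bL_1^\top q)/s_0$ and choose $Q$ with $QL_1z=q$.

Write $w_j-t_0w_1=-(t_0+\frac1{p-1})w_1+w_\perp$, where $w_\perp\perp w_1$ and $|w_\perp|^2=\frac{p-2}{p-1}$. Using $t_0-t_1=\lambda_I(1+(p-1)t_0)/s_1>0$, we obtain
$$t_0+b\langle\ell,q_0\rangle=\frac{t_0+t_1}2,\qquad \ell^\top\Sigma^{-1}\ell=|u|^2\left(\frac{(1+(p-1)t_0)^2}{p(p-1)s_1}+\frac{p-2}{(p-1)s_0}\right).$$
The extreme values of $b\langle\ell,q-q_0\rangle$ on (B.6) are therefore
$$\pm\frac{|u||v|}2\sqrt{(t_0-t_1)^2+\frac{p(p-2)\lambda_I^2}{s_0s_1}}.\qquad\square$$

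### B.3 Proof of Theorem 3.4

Up to a positive factor, the compression of $G$ to the class space is $H=P\hat GP$. Here $\hat G$ is a symmetric $r\times r$ matrix with independent Gaussian entries, of variance $1$ off the diagonal and $2\omega$ on it, where
$$\omega=\frac{\rho(1-\rho)+(p-1)\alpha(1-\alpha)}{\beta(1-\beta)+(p-1)\gamma(1-\gamma)}.$$
As $p$ varies, $\omega$ stays in a compact subset of $(0,\infty)$, and all constants below are uniform on that set. The matrix $R$ is the top-$k$ eigenprojection of $H$ on $V$. Its law is invariant under permutations of the classes.

Let $\mathbb P_\omega$ be the law of $H$ and let $h=\operatorname{diag}H$. The law $\mathbb P_1$ is invariant under orthogonal transformations of $V$. Under it, $R$ has the uniform law, which we denote by $\mathrm{Unif}$.

On symmetric operators of $V$, the covariance of $\mathbb P_\omega$ is $2(I+(\omega-1)\mathcal D^*\mathcal D)$, where $\mathcal D$ extracts the diagonal. We have $\mathcal D\mathcal D^*=(1-2/r)I+11^\top/r^2$. By the Woodbury identity, the density $w=d\mathbb P_\omega/d\mathbb P_1$ is proportional to
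$$\exp\Big(\tfrac{\omega-1}4\,h^\top\big(I+(\omega-1)\mathcal D\mathcal D^*\big)^{-1}h\Big).$$
Hence
$$\log w(H)=\mathrm{const}+\kappa|h|^2+O(|h|^2/r),\qquad\kappa=\frac{\omega-1}{4\omega}<\frac14. \tag{B.7}$$

*Proof of Theorem 3.4.* **Upper bounds.** If $k>\log^2r$, Lemma B.4(a) and a union bound give $\mathbb P(\mathcal E_{r,k}>0)=O(1/r)$. So assume $k\le\log^2r$.

For independent standard Gaussian vectors $g_1,g_2\in\mathbb R^k$, Markov's inequality gives
$$\mathbb P\big(g_1^\top g_2\ge|g_1|^2-2\ \big|\ g_1\big)\le e^{2-|g_1|^2/2}. \tag{B.8}$$
Since $\mathbb Ee^{-|g_1|^2/2}=2^{-k/2}$, Lemma B.4(b) yields
$$\mathbb P(\mathcal E_{r,k}>0)\le r^2\,\mathbb P(R_{12}\ge R_{11})\le r^{2+o(1)}2^{-k/2}+O(1/r).$$
This tends to zero when $k\ge(4+\epsilon)\log_2r$.

For $k\ge(2+\epsilon)\log r$, put $s=(2+\epsilon/2)\log r$. Lemma B.4(b) and (B.8) give
$$\begin{aligned}\mathbb E\,\mathcal E_{r,k}&\le\mathbb P(rR_{11}<s)+r\,\mathbb P(rR_{12}\ge rR_{11}\ge s)\\&\le r^{o(1)}\,\mathbb P(|g_1|^2\le s+1)+r^{1+o(1)}e^{-s/2}+O(r^{-2}).\end{aligned}$$
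The chi-square probability is at most $r^{-c}$ for some $c=c(\epsilon)>0$, so the right side tends to zero.

**Lower bounds.** By Lemma B.6, the events to be excluded have uniform probability at most $\exp(-r^c)$. By Lemma B.5, they have probability $o(1)$ under $\mathbb P_\omega$. In part (b) of the theorem, the range $k<\log r$ is covered by part (a). □

**Lemma B.4.** *(a) If $k>\log^2r$, then $\mathbb P(R_{12}\ge R_{11})=O(r^{-3})$.*

*(b) If $k\le\log^2r$, then $\max_cR_{cc}=O(r^{-1}\log^2r)$ with probability $1-o(1)$. Moreover, uniformly over Borel sets $\mathcal A\subset\mathbb R^2$,*
$$\mathbb P\big((rR_{11},rR_{12})\in\mathcal A\big)\le r^{o(1)}\,\mathbb P\big((|g_1|^2,g_1^\top g_2)\in\mathcal A^+\big)+O(r^{-3}),$$
*where $\mathcal A^+$ is the set of points within sup-norm distance $1$ of $\mathcal A$.*

*Proof.* Let $L=\sqrt{\log r}$. Say that an estimate holds *with very high probability* if, for each fixed $a$, it holds with probability $1-O(r^{-a})$, with implied constants depending on $a$. The estimates in Steps 1–3 are of this kind.

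**Step 1: a random reflection.** For $i=1,2$, let $\zeta_i$ be standard Gaussian vectors in $\mathbb R^r$, independent of each other and of $H$. Put
$$z_i=P\zeta_i/\sqrt r,\qquad y_i=Pe_i-z_i,\qquad Y=[y_1,y_2],\qquad \Omega=2(Y^\top Y)^{-1}.$$
Then $T=I-Y\Omega Y^\top$ is an orthogonal involution that fixes $1$. Let $H'=THT$ and $h'=\operatorname{diag}H'$.

By Fact 2, a centered Gaussian vector in $\mathbb R^r$ whose covariance has bounded norm has $\ell_4$ norm $O(r^{1/4})$. Facts 1–3 thus give, for $i,j\le2$:

- $\|H\|=O(\sqrt r)$, $\|H\|_F^2=r^2+O(rL)$, $\operatorname{tr}H=O(\sqrt rL)$, and all entries of $H$ are $O(L)$.
- The $\ell_4$ norms of $h$, $He_i$, $Hz_i$ and $\sqrt rz_i$ are $O(r^{1/4})$. In particular, $|h|^2=O(r)$.
- $e_i^\top Hz_j$ and $z_i^\top Hz_j$ are $O(L)$.
- $\|z_i\|_\infty$ and $z_i^\top z_j-\mathbf 1_{i=j}$ are $O(L/\sqrt r)$.

It follows that $\Omega=I+O(L/\sqrt r)$ and
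$$Te_i=\tfrac1r1+z_i+Ya_i,\qquad |a_i|=O(L/\sqrt r),\qquad h'_i=z_i^\top Hz_i+O(L^2/\sqrt r). \tag{B.9}$$

**Step 2: the change in density.** For $c\ge3$, let $Y_c$ denote row $c$ of $Y$, whose entries are $-1/r-z_i(c)$. Then
$$\delta_c:=h'_c-h_c=-2Y_c\Omega(HY)_c^\top+O(L|Y_c|^2).$$
The $\ell_4$ bounds and Cauchy–Schwarz give $\sum_{c\ge3}\delta_c^2=O(1)$ and $\sum_{c\ge3}|h_c||Y_c|^2=O(1)$.

Let $D=\operatorname{diag}(0,0,h_3,\dots,h_r)$. Up to $O(L)$, the sum $\sum_{c\ge3}h_c\delta_c$ is a linear combination, with bounded coefficients, of terms
$$r^{-1}1^\top DHy_j,\qquad z_i^\top DHe_j,\qquad z_i^\top DHz_j.$$
The first is $O(1)$. Given $H$, the second is Gaussian with variance at most $\|h\|_4^2\|He_j\|_4^2/r=O(1)$, so it is $O(L)$. The third is a Gaussian quadratic or bilinear form with matrix $PDH/r$. That matrix has trace and Frobenius norm $O(1)$ and operator norm $O(L/\sqrt r)$, so the form is $O(L)$ by Fact 3.

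By (B.7), for each $a$ there is therefore $C$ such that the event
$$\mathcal G=\Big\{\Big|\log\frac{w(H')}{w(H)}-\kappa\sum_{i\le2}(h_i'^2-h_i^2)\Big|\le CL,\quad\max_{i\le2}(|h_i|+|h'_i|)\le CL\Big\}$$
has probability $1-O(r^{-a})$. This event is symmetric in $H$ and $H'$, and the pair $(H,H')$ is exchangeable under $\mathbb P_1$. For any Borel set $\mathcal B$, we get
$$\mathbb P_\omega(H\in\mathcal B)\le O(r^{-a})+\mathbb E_\omega\Big[\mathbf 1_{H'\in\mathcal B}\,\mathbf 1_{\mathcal G}\,\frac{w(H')}{w(H)}\Big]. \tag{B.10}$$
On $\mathcal G$, the density ratio is at most $r^{C'}$ for some $C'=C'(a)$. So an estimate that holds with very high probability for $H'$ also holds with very high probability for $H$.

**Step 3: the reflected projection.** The top-$k$ projection of $H'$ is $R'=TRT$. Given $H$, the vectors $g_i=R\zeta_i$ are independent standard Gaussians in the range of $R$. By (B.9),
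$$\sqrt r\,RTe_i=g_i+O(L\|RY\|),\qquad R'_{ij}=\langle RTe_i,RTe_j\rangle, \tag{B.11}$$
and $\|RY\|=O(1)$.

If $k>\log^2r$, this gives $rR'_{11}=(1+o(1))k$ and $rR'_{12}=o(k)$. Step 2 then proves (a).

If $k\le\log^2r$, it gives $rR'_{11}=O(\log^2r)$. By Step 2 and symmetry, $\max_crR_{cc}=O(\log^2r)$ with very high probability. Hence $\|RY\|=O(r^{-1/2}\log r)$, and (B.11) improves to $rR'_{ij}=g_i^\top g_j+o(1)$.

**Step 4: integrating the density ratio.** Let $k\le\log^2r$, $\bar H=H(I-R)$ and $X_i=\zeta_i^\top\bar H\zeta_i/r$. By (B.9), $h'_i=X_i+O(r^{-1/2}\log^2r)$ with very high probability. Given $H$, the three objects $X_1$, $X_2$ and $(g_1,g_2)$ are independent.

For $H$ satisfying the bounds of Step 1, we have $\operatorname{tr}\bar H=O(\sqrt r\log^2r)$ and $\|\bar H\|_F^2=r^2+O(r\log^2r)$. Uniformly for $t=O(L)$,
$$\mathbb E[e^{tX_i}\mid H]=\det(I-2t\bar H/r)^{-1/2}=e^{t^2+o(1)}.$$
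So $\mathbb P(|X_i|\ge x\mid H)\le3e^{-x^2/4}$ for $0\le x\le CL+1$. Since $\kappa<1/4$,
$$\mathbb E\big[e^{\kappa X_i^2}\mathbf 1_{|X_i|\le CL+1}\mid H\big]=O(1).$$
Also $\mathbb Ee^{-\kappa(h_1^2+h_2^2)}=O(1)$, because the covariance of $(h_1,h_2)$ is $2\omega I+o(1)$ and $1+4\kappa\omega=\omega>0$.

Apply (B.10) with $a=3$. Discard the event, of probability $O(r^{-C'-3})$, on which one of the estimates above fails. On what remains of $\mathcal G$, the density ratio is at most $e^{CL+1}\prod_{i\le2}e^{\kappa X_i^2-\kappa h_i^2}$. Conditioning on $H$ and using independence proves (b), since $e^{CL}=r^{o(1)}$. □

**Lemma B.5.** *There is $C$ such that, uniformly over $k\le\log^2r$ and Borel sets $\mathcal A$ of rank-$k$ projections in $V$,*
$$\mathbb P_\omega(R\in\mathcal A)\le\exp(\log^Cr)\,\mathrm{Unif}(\mathcal A)^{1/2}+o(1).$$

*Proof.* Write $R=UU^\top$ with $HU=U\Lambda$. Let $Z$ be an independent uniform orthonormal $k$-frame in $V$, and put $R'=ZZ^\top$ and $\Phi=[U,Z]$.

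We use the classical reflection exchanging two subspaces [4], namely $T=\operatorname{sign}(I-R-R')$. The matrix $I-R-R'$ is invertible almost surely. It satisfies $(I-R-R')R=R'(I-R-R')$, and its square commutes with $R$. So $T$ is an orthogonal involution with $TRT=R'$. It is symmetric in $R,R'$ and equals the identity on the orthogonal complement of the range of $\Phi$.

Put $H'=THT$. Under $\mathbb P_1$, the projections $R,R'$ are independent and uniform. Conjugation by $T$ carries the conditional law of $H$ given top projection $R$ to the conditional law given top projection $R'$. Hence
$$(H,R')\text{ and }(H',R)\text{ have the same law under }\mathbb P_1. \tag{B.12}$$

Now let $H\sim\mathbb P_\omega$. Let $D,D'$ be the diagonal parts of $H,H'$, and let $\tilde O$ hide fixed powers of $\log r$. Lemma B.4, the bounds on $H$ in its proof, and Fact 2 applied to the columns of $Z$ show that, with probability $1-o(1)$:

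- The rows of $\Phi$ have norm $\tilde O(r^{-1/2})$, and the rows of $H\Phi$ have norm $\tilde O(1)$.
- $\|U^\top Z\|\le1/2$.
- $\sqrt r\|\Phi^\top DZ\|+\|\Phi^\top DHZ\|=\tilde O(1)$.

For the last item, note that $\sqrt r\|D\|+\|DH\|=\tilde O(\sqrt r)$. For a uniform unit vector $z\in V$, the means of $\sqrt r\,z^\top Dz$ and $z^\top DHz$ are $\operatorname{tr}H/\sqrt r$ and $|h|^2/(r-1)$, both $\tilde O(1)$. All other entries are centered linear functions of one column of $Z$, given the others.

On this event, $T=I+\Phi\Theta\Phi^\top$ with $\|\Theta\|\le4$. Therefore
$$H'-H=\Phi\Theta\Phi^\top H+H\Phi\Theta\Phi^\top+\Phi\Theta(\Phi^\top H\Phi)\Theta\Phi^\top.$$
Its diagonal $\delta$ satisfies $\|\delta\|_\infty=\tilde O(r^{-1/2})$, so $|\delta|^2=\tilde O(1)$. Taking the trace against $D$ and using $HU=U\Lambda$ gives
$$|h^\top\delta|\le Ck\big(\|\Phi^\top DH\Phi\|+\sqrt r\|\Phi^\top D\Phi\|\big)=\tilde O\big(1+\sqrt r\|RDR\|\big)=\tilde O\big(1+\sqrt r\|RD'R\|\big).$$

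Call a matrix *regular* if its diagonal entries are bounded by $\log r$ and its trace by $\sqrt r\log r$, in absolute value. By (B.7), for some $\ell=\log^{C_1}r$, the following holds with probability $1-o(1)$: $H'$ is regular and
$$w(H)\le w(H')\exp\big(\ell(1+\sqrt r\|RD'R\|)\big).$$
Integrating this inequality under $\mathbb P_1$ and applying (B.12), we obtain
$$\mathbb P_\omega(R\in\mathcal A)\le o(1)+\mathbb E_\omega\Big[\mathbf 1_{R'\in\mathcal A}\,\mathbf 1_{H\text{ regular}}\exp\big(\ell(1+\sqrt r\|Z^\top DZ\|)\big)\Big].$$

Fix a regular $H$. For each unit $x\in\mathbb R^k$, the variable $\sqrt r\,x^\top Z^\top DZx$ has mean and sub-Gaussian norm $O(\log r)$, by Fact 2. A $1/4$-net of size $9^k$ gives
$$\mathbb E\big[e^{2\ell\sqrt r\|Z^\top DZ\|}\mid H\big]\le2\cdot9^k\exp\big(O(\ell^2\log^2r)\big).$$
The Cauchy–Schwarz inequality finishes the proof. □

**Lemma B.6.** *Fix $\epsilon,\delta\in(0,1)$. There is $c>0$ such that, for large $r$:*

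*(a) If $1\le k\le(2-\epsilon)\log r$, then $\mathrm{Unif}(\mathcal E_{r,k}<1-3\delta)\le\exp(-r^c)$.*

*(b) If $\log r\le k\le(4-\epsilon)\log_2r$, then $\mathrm{Unif}(\mathcal E_{r,k}=0)\le\exp(-r^c)$.*

*Proof.* Throughout, we discard events of probability at most $\exp(-r^{c'})$ with $c'>0$.

Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\mathbb R^k$, with empirical mean $\bar g$ and empirical covariance $\Sigma$. A uniform projection in $V$ is given by $rR_{ij}=(g_i-\bar g)^\top\Sigma^{-1}(g_j-\bar g)$. By Facts 2 and 4, $|\bar g|+\|\Sigma-I\|=O(r^{-1/4})$. Thus
$$rR_{ij}=g_i^\top g_j+o(|g_i||g_j|)$$
uniformly over points of norm at least $1/\log r$. For fixed $s,\vartheta>0$ and two such points, class $i$ is therefore misclassified if
$$\cos\angle(g_i,g_j)\ge s\quad\text{and}\quad|g_i|\le(1-\vartheta)s|g_j|. \tag{B.13}$$

We use two estimates that follow from the beta and chi-square densities and Stirling's formula. For $k=O(\log r)$, fixed $s\in(0,1)$, fixed $x>0$ and $0\le y=O(\log r)$,
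$$\pi_s:=\mathbb P(\cos\angle(g_1,g_2)\ge s)\ge(1-s^2)^{k/2}r^{-o(1)},$$
$$\mathbb P\big(|g_1|^2\in[xk+y,xk+y+1]\big)\ge(xe^{1-x})^{k/2}e^{-y/2}r^{-o(1)}.$$
Given the lengths of the points, their directions are independent and uniform.

(a) Let $\theta=\epsilon/8$ and $s=1/\sqrt2$. Call a point *short* if $\log^{-2}r\le|g|^2\le k+\theta\log r$, and *long* if $|g|^2\ge2k+4\theta\log r$. Every short–long pair satisfies the length condition in (B.13) for a fixed $\vartheta>0$.

A point is short with probability $1-o(1)$, so at most $\delta r$ points are not short. By the Chernoff bound, the number $n_l$ of long points satisfies
$$n_l\pi_s\ge r^{1-2\theta-o(1)}(2/e)^{k/2}2^{-k/2}\ge r^{\epsilon/5}.$$

Condition on the lengths, and split the long points into $\lfloor r^{\epsilon/10}\rfloor$ groups of nearly equal size. Each long point covers the spherical cap of directions making cosine at least $s$ with it. A single group leaves an expected fraction $o(1)$ of the sphere uncovered. By Markov's inequality and independence, some group leaves at most a fraction $\delta$ uncovered, except with probability $2^{-\lfloor r^{\epsilon/10}\rfloor}$. By Hoeffding's inequality, at most $2\delta r$ short points are uncovered. All other short points are misclassified by (B.13).

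(b) Let $s=1/\sqrt3$ and let $\theta>0$ be small. Call a point *short* if $|g|^2\in[(\frac12-\theta)k,(\frac12-\theta)k+1]$, and *long* if $|g|^2\ge3k/2$. Again, every short–long pair satisfies the length condition in (B.13).

The probabilities of the two types are at least $(\sqrt e/2)^{k/2}r^{-O(\theta)}$ and $(3/(2\sqrt e))^{k/2}r^{-o(1)}$. Since $k/2\le2\log_2r$, both exceed $r^{-0.59}$ for small $\theta$. The numbers $n_s,n_l$ of short and long points are therefore at least $r^{0.4}$, and
$$n_sn_l\pi_s\ge r^{2-O(\theta)}\Big(\frac34\cdot\frac23\Big)^{k/2}=r^{2-O(\theta)}2^{-k/2}\ge r^{\epsilon/4}.$$

Condition on the lengths. Split each type into $\lfloor r^{\epsilon/10}\rfloor$ groups of nearly equal size, and match each short group with its own long group. Within a matched pair of groups, the expected number of short–long pairs with cosine at least $s$ tends to infinity. The indicators of these events are pairwise independent, by rotation invariance. By Chebyshev's inequality, such a pair exists with probability at least $1/2$.

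Different matched groups are independent. Except with probability $2^{-\lfloor r^{\epsilon/10}\rfloor}$, some pair therefore satisfies (B.13), and $\mathcal E_{r,k}>0$. □
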